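# High dimensional semiparametric estimate of a dense Kronecker correlation matrix from a fixed number of observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The latent correlation matrix of a $p\times q$ transelliptical matrix-variate is often modelled as a Kronecker product $A\otimes B$. When $A$ and $B$ are dense, the estimate built from Kendall's $\tau$ need not improve as the dimensions grow. We ask whether any estimate does, when the sample size $n$ is fixed and all $pq$ margins and the radial distribution are unknown. We show that four observations suffice for consistency whenever the eigenvalues of $A$ and $B$ are at least $\kappa>0$. If, in addition, only a bounded number of eigenvalues diverge, then for $n\ge4$ the minimax rate of the average squared entrywise error is, up to logarithmic factors,
$$\min(p,q)^{-\gamma},\qquad \gamma=\min\Big\{1,\frac{(n-1)\kappa}{1-\kappa}\Big\}.$$
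Thus the exponent of the normal model is attainable exactly when $n\kappa\ge1$.

*Key words:* matrix-variate, transelliptical distribution, Kronecker product, fixed sample size, minimax rate

## 1 Introduction

Matrix-valued observations arise when the same variables are recorded at many times or in many tissues. Such studies often have large matrices and few subjects. A common way to make the dependence estimable is to assume that the correlation matrix of $X_k\in\mathbb R^{p\times q}$, $1\le k\le n$, has the form
$$R=A\otimes B, \tag{1.1}$$
where $A$ is $q\times q$ and $B$ is $p\times p$.

For normal data, rows can serve as replicates in the estimation of $A$. Zhou (2014) showed that one matrix may be enough. The entrywise error in that work is governed by $\|B\|_F/p$, which does not vanish when $B$ is dense; see also Efron (2009). The remedy is to decorrelate the rows (Allen and Tibshirani, 2012). The maximum likelihood estimator does this, and its error bounds are free of condition numbers (Franks et al., 2021; He and Cheng, 2026). Decorrelation uses linear combinations of entries, so it is unavailable when each entry has undergone its own unknown transformation and is observed only a few times.

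Rank methods allow such transformations (Ning and Liu, 2013; Segers et al., 2014; Han and Liu, 2017), and sign methods are closely related (Dirksen et al., 2022). Consistency in these works requires $n\to\infty$. Niu and Zhao (2017) combined Kendall's $\tau$ with the Kronecker approximation of Tsiligkaridis and Hero (2013) in the transelliptical family. Their Section 3.3 reaches a striking conclusion: for dense $A$ and $B$, the relative error is of order $n^{-1}\log(pq)$, far below $n^{-1/2}$. This rests on their assumption (A1). In Section 4 we give a dense normal example in which both the assumption and the conclusion fail.

The question behind that conclusion remains. Do large dense matrices carry more information about $R$ than the sample size suggests? We study its extreme form: *can $R$ be estimated when $n$ is fixed and only $p$ and $q$ grow, and how fast?*

We give two answers. First, four observations give a consistent estimate under a lower bound on the eigenvalues alone. No sparsity, weak dependence or moment condition is needed. Second, when a bounded number of eigenvalues diverge, we determine the minimax exponent. It has a phase transition at $n\kappa=1$. To our knowledge, even consistency was not known in this setting.

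Several of our tools are borrowed. The first stage of our estimates is a low rank probit fit, as in Davenport et al. (2014) and Chen et al. (2021). Here the noise is dependent and the signal is unbounded, and the unboundedness determines the exponent. The second stage of the optimal estimate is a tetrachoric correlation with regressors. Its analysis combines the likelihood argument of Wong and Shen (1995) with a Gaussian Hölder inequality of Chen et al. (2015). The choice among scales in Section 2.3 is the pigeonhole device familiar from regularity lemmas.

**Notations.** Let $d=\min(p,q)$ and $[m]=\{1,\dots,m\}$. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_{op}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. The submatrix of $M$ with rows $I$ is $M_I$, and that with rows $I$ and columns $J$ is $M_{IJ}$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $g=2\Phi-1$. Scalar functions act entrywise. The Hellinger distance is given by $h^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$. Let $\Sigma_\rho$ be the $2\times2$ correlation matrix with off-diagonal entry $\rho$, and $P_{\mu,\rho}$ the law of the signs of an $N(\mu,\Sigma_\rho)$ vector. Our loss is
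$$\mathcal L(\hat R)=\|\hat R-R\|_F^2/(pq)^2 .$$
For dense factors $\|R\|_F\asymp pq$, so $\mathcal L$ is of the order of the squared relative error.

## 2 Latent correlation matrix estimation from a fixed sample

### 2.1 Review of some concepts

**Definition 1** (Transelliptical matrix-variate). A continuous random matrix $X\in\mathbb R^{p\times q}$ is transelliptical with nonsingular latent correlation matrix $R$ if there are strictly increasing functions $f_{ij}$ such that
$$\mathrm{vec}\big((f_{ij}(X_{ij}))\big)\overset d=\xi R^{1/2}\mathbf u .$$
Here $\mathbf u$ is uniform on the unit sphere and $\xi>0$ is independent of $\mathbf u$. If the right side is $N(0,R)$, then $X$ is nonparanormal.

Throughout, $X_1,\dots,X_n$ are independent copies of $X$, and (1.1) holds with correlation matrices $A$ and $B$. The functions $f_{ij}$ and the law of $\xi$ are unknown and may vary with $(p,q)$. We use the following conditions.

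(C1) All eigenvalues of $A$ and $B$ are at least $\kappa\in(0,1)$.

(C2) $\lambda_{m+1}(A)\le K$ and $\lambda_{m+1}(B)\le K$, for fixed $m\ge1$ and $K\ge1$.

**Definition 2** (Sign matrices). For $k<l$, let $S^{kl}=\mathrm{sign}(X_k-X_l)$.

The vector $\xi_k\mathbf u_k-\xi_l\mathbf u_l$ is spherically symmetric and almost surely nonzero. Hence $S^{kl}$ has the law of $\mathrm{sign}(Z)$, where $\mathrm{vec}(Z)\sim N(0,R)$. Sign matrices from disjoint pairs are independent.

### 2.2 A probit representation

Suppose that $B=\Psi_B+L_BL_B^\top$, where $\Psi_B\succeq\kappa I$ and $L_B$ has $m$ columns. Put
$$D_B=(\mathrm{diag}\,\Psi_B)^{1/2},\qquad C_B=D_B^{-1}\Psi_BD_B^{-1},\qquad U=D_B^{-1}L_B .$$
Define $D_A,C_A,V$ from $A$ in the same way, and let $\bar A=D_A^{-1}AD_A^{-1}$. Then $\bar A\succeq\kappa I$ and $\bar A_{jj}\le1/\kappa$. The rows of $U$ and $V$ satisfy
$$\|u_i\|^2,\ \|v_j\|^2\le\omega:=(1-\kappa)/\kappa. \tag{2.1}$$
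Comparing covariances gives
$$D_B^{-1}ZD_A^{-1}\overset d=\Theta+W,\qquad \Theta=UF^\top+GV^\top . \tag{2.2}$$
Here $F,G,W$ are independent, $F$ has $m$ independent $N(0,\bar A)$ columns, $G$ has $m$ independent $N(0,C_B)$ columns, and $\mathrm{vec}(W)\sim N(0,C_A\otimes C_B)$. Under (C1) and (C2), truncating the eigenvalues at $K$ gives such a representation with $\|C_A\|_{op},\|C_B\|_{op}\le K/\kappa$.

Given $\Theta$, a sign matrix therefore follows a probit model of rank at most $2m$. Independent sign matrices share $U$ and $V$, but not $F$ and $G$. We use one of them to learn a space that nearly contains the columns of $U$, and then adjust for this space in another.

### 2.3 Estimate for general factors

Under (C1) alone there is no natural number of factors, so we average over several. Let $m_s=2^{8^s}$, let $N$ be the largest integer with $m_{N+1}\le d$, and put $T_1=\frac12\sqrt{\log N}$. For $s\in[N]$ and a sign matrix $S$, solve the convex problem
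$$\min_\theta\sum_{i,j}\Big\{\int_0^{\theta_{ij}}g(t)\,dt-S_{ij}\theta_{ij}\Big\}\quad\text{subject to}\quad\|\theta\|_F\le T_1\sqrt{pq},\quad \|\theta\|_*\le T_1\sqrt{2m_spq}. \tag{2.3}$$
Let $\hat\Theta_s(S)$ be the solution with its entries truncated to $[-T_1,T_1]$.

Let $\Pi_s$ project onto the orthogonal complement of the first $2m_s$ left singular vectors of $\hat\Theta_s(S^{12})$. Let $\hat x_j$ be column $j$ of $p^{-1/2}\Pi_s\hat\Theta_s(S^{34})$. With $\pi(x)=x/\sqrt{1+\|x\|^2}$, set
$$\check A^{(s)}_{jj'}=\pi(\hat x_j)^\top\pi(\hat x_{j'})\quad(j\ne j'),\qquad \check A^{(s)}_{jj}=1,\qquad \check A=\frac1N\sum_{s=1}^N\check A^{(s)}.$$
Define $\check B$ from the transposed data, and put $\check R=\check A\otimes\check B$.

### 2.4 The special case of finitely many spikes

Now assume (C2). All nets below are of minimal size and refer to the Frobenius norm.

Let $\mathcal N$ be a $1$-net of the set of $d\times d$ matrices with rank at most $2m$ and entries bounded by $\log d$. From a sign matrix $S$, compute the pilot fit
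$$\hat\Theta=\arg\max_{\theta\in\mathcal N}\sum_{i,j\le d}\log\Phi(S_{ij}\theta_{ij}). \tag{2.4}$$
Put $T_2=\sqrt{\log\log d}$. Choose $I,J\subset[d]$ to maximize $\min(|I|,|J|)$ subject to $|\hat\Theta_{ij}|\le T_2$ on $I\times J$. Let $\mathcal V\subset\mathbb R^I$ be the column space of $\hat\Theta_{IJ}$.

For each $k<l$, compute $(I^{kl},\mathcal V^{kl})$ in this way from the first two observations other than $X_k$ and $X_l$. Let $\mathcal N^{kl}$ be a $1$-net of the matrices $\nu$ that have two columns, both in $\mathcal V^{kl}$, and satisfy $\|\nu\|_F\le d$. Let $\mathcal G$ be a grid of mesh $1/d$ in $[-1+\kappa,1-\kappa]$. Writing $\nu_i$ for the rows of $\nu$, define, for $j\ne j'$,
$$\hat A_{jj'}=\arg\max_{\varrho\in\mathcal G}\ \sum_{k<l}\ \max_{\nu\in\mathcal N^{kl}}\ \sum_{i\in I^{kl}}\log P_{\nu_i,\varrho}\big(S^{kl}_{ij},S^{kl}_{ij'}\big). \tag{2.5}$$
Put $\hat A_{jj}=1$, define $\hat B$ from the transposed data, and let $\hat R=\hat A\otimes\hat B$. The use of all pairs, including overlapping ones, is what yields the factor $n-1$ in the exponent.

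## 3 The asymptotic properties of the estimates

All limits are taken as $d\to\infty$ with $n$ fixed. No relation between $p$ and $q$ is assumed. Suprema and $O_p$ statements are uniform over all transelliptical laws satisfying the stated conditions.

### 3.1 Consistency of $\check R$

**Theorem 1.** *Under (C1), the estimate $\check R$, which uses four observations, satisfies $\sup E\mathcal L(\check R)\to0$.*

Some nondegeneracy is necessary. If all latent rows coincide and the columns form two groups of identical columns, the data reduce to $n$ bivariate observations.

### 3.2 Convergence rate of $\hat R$

Let $\gamma=\min\{1,(n-1)/\omega\}$.

**Theorem 2.** *Let $n\ge4$. Under (C1) and (C2),*
$$\mathcal L(\hat R)=O_p\big(d^{-\gamma}(\log d)^{n+8}\big).$$
*The same bound holds for $\|\hat A-A\|_F^2/q^2$ and $\|\hat B-B\|_F^2/p^2$.*

The same estimate has a better guarantee for nonparanormal data.

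**Proposition 1.** *If $X$ is nonparanormal, Theorem 2 holds with $\gamma$ replaced by $\min\{1,n(n-1)/(4\omega)\}$.*

### 3.3 The lower bound

**Theorem 3.** *Let $n\ge2$. There is $c>0$ such that, under (C1) and (C2),*
$$\inf_{\tilde R}\ \sup\ P\Big(\mathcal L(\tilde R)\ge c\,d^{-\gamma}(\log d)^{-(n+3)/2}\Big)\to1 .$$
*The infimum is over all estimates, whether or not they are based on ranks. If the supremum is restricted to normal laws, the statement holds with threshold $c/d$. Both statements remain true when $A$ and $B$ are required to be dense.*

Theorems 2 and 3 show that $\gamma$ is the minimax exponent, and $\gamma=1$ exactly when $n\kappa\ge1$.

The reason for the transition is as follows. In a fraction of about $d^{-1/\omega}$ of the columns, a common factor is so large that all signs in the column agree. Such a column is uninformative. Under the least favourable radial law, the sample is worth only $n-1$ independent sign matrices. A fraction of about $d^{-(n-1)/\omega}$ of the columns is then uninformative in all of them.

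## 4 Examples

The comparisons in this section are analytic; we report no simulations.

**Example 1.** Let $q$ be even and let the data be normal, with
$$B=\tfrac12(I_p+\mathbf 1\mathbf 1^\top),\qquad A=\mathrm{diag}(A_0,A_0),\qquad A_0=\tfrac12(I_{q/2}+\mathbf 1\mathbf 1^\top).$$
Both factors are dense. Let $\hat T$ be the sample Kendall matrix. Niu and Zhao (2017) approximate $\hat R^\tau=\sin(\pi\hat T/2)$ by the nearest Kronecker product. Let $\hat A^\tau$ be its first factor, scaled to unit Frobenius norm.

**Proposition 2.** *In Example 1 there are absolute constants $c,n_0$ such that, for $n\ge n_0$ and all $p,q$,*
$$P\Big(\min_\pm\big\|\hat A^\tau\pm A/\|A\|_F\big\|_F\ge cn^{-1/2}\Big)\ge\tfrac12 .$$
*Moreover, the covariance matrix of the Kendall kernel, assumed bounded in their (A1), has operator norm at least $cp^2q^2$.*

That estimate is therefore inconsistent for fixed $n\ge n_0$, and it does not have the rate $n^{-1}\log(pq)$ when $p=q=n$. Here $\kappa=1/2$, so $\hat R$ computed from four observations has relative error $d^{-1/2}$ up to logarithms. This is smaller than $n^{-1}\log(pq)$ once $d\ge n^{2+\epsilon}$.

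**Example 2.** Let $\kappa=0.1$. The minimax exponents for $n=4,7,10$ are $1/3$, $2/3$ and $1$. By Proposition 1, seven nonparanormal observations already give exponent $1$. An unknown radial law can thus cost a power of the dimension, although it does not affect the law of any single sign matrix.

## 5 Discussion

Large dense matrices do carry the extra information suggested by Niu and Zhao (2017). Extracting it requires an adjustment for the common factors, which the Kronecker approximation of Kendall's $\tau$ does not make.

Several questions remain open. Under (C1) alone, our proof gives only the rate $1/\log\log\log d$, and we do not know whether a power of $d$ is attainable. The estimate $\check R$ requires only convex programs, but we have no polynomial time algorithm for (2.4). We have not determined the logarithmic factors, upper bounds for $n=2,3$, the optimal dependence on a growing $n$, or the rate for sums of Kronecker products.

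## 6 Appendix

Constants $c,C>0$ depend only on $(n,\kappa,m,K)$. In Section 6.2 they depend only on $\kappa$, and in Section 6.5 they are absolute. In Sections 6.1–6.4, $d$ is sufficiently large.

### 6.1 Three lemmas

**Lemma 1.** *Let $(w_a)$ be finitely many centred jointly Gaussian vectors whose joint covariance matrix is at most $\Lambda$ times its block diagonal part. Let $Y_a$ be a finitely valued function of $w_a$, with law $P_a$. For a family $Q=(Q_a)$ of strictly positive laws, put*
$$\ell(Q)=\sum_a\log Q_a(Y_a),\qquad \mathcal D(Q)=\sum_a\log\sum_y\frac{P_a(y)^2}{Q_a(y)}.$$
*Fix a family $Q^*$ and a finite set $\mathcal Q$ of families. With probability at least $1-2/d$, every $Q\in\mathcal Q$ satisfies*
$$2\sum_ah^2(P_a,Q_a)\le\ell(Q^*)-\ell(Q)+\mathcal D(Q^*)+3\Lambda\log(d|\mathcal Q|).$$

*Proof.* Under the stated covariance condition, Theorem 1 of Chen et al. (2015) gives $E\prod_af_a(w_a)^{1/\Lambda}\le\prod_a(Ef_a(w_a))^{1/\Lambda}$ for nonnegative $f_a$. Hence
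$$Ee^{\{\ell(Q)-\ell(P)\}/(2\Lambda)}\le e^{-\sum_ah^2(P_a,Q_a)/\Lambda},\qquad Ee^{\{\ell(P)-\ell(Q^*)\}/\Lambda}\le e^{\mathcal D(Q^*)/\Lambda}.$$
Apply Markov's inequality to both, take a union bound over $\mathcal Q$ in the first, and add the results. ∎

Each term of $\mathcal D$ is a Rényi divergence of order two, so it does not increase on taking signs. Between $N(\mu,\Sigma)$ and $N(\nu,\Sigma')$, with $2\Sigma'\succ\Sigma$, it equals
$$(\mu-\nu)^\top(2\Sigma'-\Sigma)^{-1}(\mu-\nu)+\frac12\log\frac{(\det\Sigma')^2}{\det\Sigma\,\det(2\Sigma'-\Sigma)}. \tag{6.1}$$

**Lemma 2.** *Let $\mu,\nu\in\mathbb R^2$, let $|\rho|,|\varrho|\le1-\kappa$, and put $\psi=\mu^\top\Sigma_\rho^{-1}\mu/2$. Then*
$$(\rho-\varrho)^2\le C(1+\psi)^2e^{\psi}\,h^2(P_{\mu,\rho},P_{\nu,\varrho}).$$

*Proof.* Write $P=P_{\mu,\rho}$, $Q=P_{\nu,\varrho}$, $\eta=e^{\psi/2}h(P,Q)$ and $M=1+\|\mu\|$. Since $\|\mu\|^2\le4\psi$, it suffices to prove $|\rho-\varrho|\le CM^2\eta$. We may assume $\eta\le c/M$ for a small $c$, as the bound is otherwise trivial. By reflecting coordinates, we may also assume that $\Sigma_\rho^{-1}\mu$ has nonnegative entries.

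Every event $\mathcal A$ satisfies $|\sqrt{P(\mathcal A)}-\sqrt{Q(\mathcal A)}|\le\sqrt2\,h(P,Q)$. Therefore, for $s\le\psi$,
$$P(\mathcal A)\le Ce^{-s}\quad\Longrightarrow\quad|P(\mathcal A)-Q(\mathcal A)|\le C'\eta e^{-s}. \tag{6.2}$$
Apply this to the less likely value of the first sign, with $s=\mu_1^2/2\le\psi$. It gives $|\Phi(\nu_1)-\Phi(\mu_1)|\le C\eta e^{-\mu_1^2/2}$. Within distance $1/M$ of $\mu_1$ we have $\phi\ge ce^{-\mu_1^2/2}$, so $\min(|\nu_1-\mu_1|,1/M)\le C\eta$. The second coordinate is treated in the same way. Thus
$$\|\nu-\mu\|\le C\eta\le1/M .$$

Let $\phi_t$ be the $N(0,\Sigma_t)$ density, and let $H(x,t)=P_{x,t}(-1,-1)$. If $\|x-\mu\|\le1/M$, $|t-\rho|\le M^{-2}$ and $|t|\le1-\kappa$, then $\phi_t(x)\asymp e^{-\psi}$. For such $x$, and $z$ in the closed negative quadrant,
$$\phi_\rho(z-x)=\phi_\rho(x)\exp\big(z^\top\Sigma_\rho^{-1}x-\tfrac12z^\top\Sigma_\rho^{-1}z\big)\le Ce^{-\psi}\exp\big(\|z\|/\kappa-\|z\|^2/4\big).$$
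Integrating over the quadrant and over its two boundary rays gives
$$H(x,\rho)+\|\nabla_xH(x,\rho)\|\le Ce^{-\psi}.$$
By (6.2) with $s=\psi$ and the mean value theorem,
$$|H(\nu,\varrho)-H(\nu,\rho)|\le|H(\nu,\varrho)-H(\mu,\rho)|+|H(\mu,\rho)-H(\nu,\rho)|\le C\eta e^{-\psi}.$$
The identity $\partial_tH(\nu,t)=\phi_t(\nu)$ of Plackett (1954) shows that the left side is at least $ce^{-\psi}\min(|\rho-\varrho|,M^{-2})$. As $|\rho-\varrho|\le2$, the claim follows. ∎

**Lemma 3.** *Let $\Theta=UF^\top+GV^\top$, where $V$ is deterministic and $F$ has $m\le q/100$ independent $N(0,\bar A)$ columns with $\bar A\succeq\kappa I$. With probability at least $1-e^{-q/16}$,*
$$\|\Pi U_I\|_F^2\le\frac9{\kappa q}\|\Pi\Theta_{IJ}\|_F^2$$
*for all $I$, all $J$ with $|J|\ge0.99q$, and all matrices $\Pi$.*

*Proof.* Let the columns of $O$ be an orthonormal basis of $\ker V_J^\top$. Then $\Pi\Theta_{IJ}O=\Pi U_I(O^\top F_J)^\top$. Also $O^\top F_J=(O^\top\bar A_{JJ}O)^{1/2}\Gamma$, where $\Gamma$ is standard Gaussian with $q'\ge0.98q$ rows and $m$ columns.

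The least singular value of $\Gamma$ is below $\sqrt{q'}-\sqrt m-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). It is therefore at least $\sqrt q/3$ except with probability $e^{-q/8}$. There are at most $e^{0.06q}$ sets $J$, and a union bound completes the proof. ∎

### 6.2 Proof of Theorem 1

Fix $s\in[N]$. Write $m=m_s$, $T=T_1$, $\Pi=\Pi_s$ and $|M|_2^2=\|M\|_F^2/(pq)$.

**Step 1.** We decompose the factors. Obtain $\Psi_B$ from $B$ by replacing each eigenvalue above $p/m^8\ge1$ by $1$. Write $B=\Psi_B+B_1+B_2$, where $B_1$ comes from the eigenvalues above $p/m$ and $B_2$ from those in $(p/m^8,p/m]$. Both are positive semidefinite, and $\mathrm{rank}(B_1)\le m$. Do the same for $A$, with $q$ in place of $p$. Put
$$\delta_s=\mathrm{tr}(B_2)/p+\mathrm{tr}(A_2)/q .$$
The eigenvalue intervals are disjoint for different $s$, so $\sum_s\delta_s\le2$.

Use the notation of Section 2.2 with $L_BL_B^\top=B_1$ and $L_AL_A^\top=A_1$. Then (2.2) holds with an additional independent Gaussian term $\Theta'$, whose covariance is
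$$\bar A\otimes D_B^{-1}B_2D_B^{-1}+D_A^{-1}A_2D_A^{-1}\otimes C_B .$$
Thus $E|\Theta'|_2^2\le\kappa^{-2}\delta_s$. Moreover,
$$\|C_B\|_F^2/p^2\le\|C_B\|_{op}/p\le\kappa^{-1}m^{-8}, \tag{6.3}$$
and similarly for $C_A$.

**Step 2.** We bound the error of $\hat\Theta=\hat\Theta_s(S)$. Let $\Delta=S-g(\Theta+\Theta')$. Given $(\Theta,\Theta')$, each $\Delta_{ij}$ is a centred function of $W_{ij}$ bounded by $2$.

The law of $(W_{ij},W_{ij'},W_{i'j},W_{i'j'})$ is within total variation distance $C(|C_{B,ii'}|+|C_{A,jj'}|)$ of $N(0,I_4)$. This follows from Pinsker's inequality when the two correlations are small, and is trivial otherwise. By (6.3),
$$E\|\Delta\|_{op}^4\le\sum_{i,i',j,j'}E\Delta_{ij}\Delta_{ij'}\Delta_{i'j}\Delta_{i'j'}\le Cm^{-4}p^2q^2 .$$

If $|\Theta|_2\le T$, then $\Theta$ is feasible in (2.3). The solution $\theta$ then satisfies
$$\sum_{i,j}\int_{\Theta_{ij}}^{\theta_{ij}}\{g(t)-g(\Theta_{ij})\}\,dt\le\langle S-g(\Theta),\theta-\Theta\rangle\le2T\sqrt{2mpq}\,\|\Delta\|_{op}+2Tpq\,|\Theta'|_2 ,$$
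because $g$ is $1$-Lipschitz. Each integral is nonnegative, and it is at least $\phi(T)(\hat\Theta_{ij}-\Theta_{ij})^2$ when $|\Theta_{ij}|\le T$.

If $|\Theta_{ij}|>T$, then $(\hat\Theta_{ij}-\Theta_{ij})^2\le4\Theta_{ij}^4/T^2$. If $|\Theta|_2>T$, then $|\hat\Theta-\Theta|_2^2\le4|\Theta|_2^4/T^2$. The entries of $\Theta$ are Gaussian with variance at most $\kappa^{-2}$. Hence
$$E|\hat\Theta-\Theta|_2^2\le C\eta_s,\qquad \eta_s=\frac{T}{\phi(T)}\big(m^{-1/2}+\delta_s^{1/2}\big)+\frac1{T^2}.$$

**Step 3.** We remove the row factors. For $S^{12}$, the Eckart–Young theorem gives $|\Pi\hat\Theta|_2\le|\hat\Theta-\Theta|_2$, so $|\Pi\Theta|_2\le2|\hat\Theta-\Theta|_2$. Lemma 3 and (2.1) yield $E\|\Pi U\|_F^2/p\le C\eta_s$.

From now on, $\Theta,\hat\Theta,F,G$ refer to $S^{34}$ and are independent of $\Pi$. We have
$$\Pi\hat\Theta-GV^\top=\Pi(\hat\Theta-\Theta)+\Pi UF^\top-(I-\Pi)GV^\top .$$
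The first two terms have expected squared $|\cdot|_2$ norm at most $C\eta_s$. For the third, it is at most $2m\omega\|C_B\|_{op}/p\le Cm^{-7}$. With $x_j=Gv_j/\sqrt p$, we obtain
$$q^{-1}\sum_jE\|\hat x_j-x_j\|^2\le C\eta_s. \tag{6.4}$$

**Step 4.** We prove the conclusion. The map $\pi$ is $1$-Lipschitz with values in the unit ball. By (6.4), replacing $\hat x$ by $x$ in $\check A^{(s)}$ costs at most $C\eta_s$ in average mean square.

Next, $x_j^\top x_{j'}$ has mean $v_j^\top v_{j'}$ and variance at most $2\omega^2\|C_B\|_F^2/p^2$. The function $a/\sqrt{(1+b)(1+b')}$ is Lipschitz on the convex set $\{b,b'\ge0,\ a^2\le bb'\}$. So replacing $x$ by $v$ costs at most $Cm^{-8}$.

Finally,
$$\pi(v_j)^\top\pi(v_{j'})=\frac{(A_1)_{jj'}}{\sqrt{\{1-(A_2)_{jj}\}\{1-(A_2)_{j'j'}\}}}.$$
This is at most $1$ in absolute value, so it differs from $(A_1)_{jj'}$ by at most $(A_2)_{jj}+(A_2)_{j'j'}$. Also $\|A-A_1\|_F^2\le q^2/m$. Altogether, $E\|\check A^{(s)}-A\|_F^2/q^2\le C\eta_s$. By convexity and $\sum_s\delta_s\le2$,
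$$E\|\check A-A\|_F^2/q^2\le\frac{CT}{\phi(T)\sqrt N}+\frac C{T^2}\le\frac C{\log N}\to0 .$$
The same holds for $\check B$. As all entries are bounded by $1$,
$$\|\check A\otimes\check B-A\otimes B\|_F\le p\|\check A-A\|_F+q\|\check B-B\|_F, \tag{6.5}$$
and the theorem follows. ∎

### 6.3 Proofs of Theorem 2 and Proposition 1

**Step 1.** We analyse the pilot fit. Let $\Pi$ project onto $\mathcal V^\perp$. We show that, with probability tending to one,
$$|I|\ge d-2d/T_2,\qquad \|\Pi U_I\|_F^2\le C\log^5d. \tag{6.6}$$

Restrict (2.2) to the leading $d\times d$ block. With probability tending to one, all entries of $\Theta$ are bounded by $\log d$. Rounding the two $d\times2m$ factors of a low rank matrix shows that $\log|\mathcal N|\le Cd\log d$. Condition on $\Theta$ and apply Lemma 1 with $\Lambda=(K/\kappa)^2$, taking for $Q^*$ the net point nearest to $\Theta$. By (6.1), $\mathcal D(Q^*)\le1$. The squared total variation distance is at most $2h^2$, so
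$$\sum_{i,j\le d}\{\Phi(\hat\Theta_{ij})-\Phi(\Theta_{ij})\}^2\le Cd\log d .$$
If $\min(|x|,|y|)\le T_2$ and $\max(|x|,|y|)\le\log d$, then
$$|\Phi(x)-\Phi(y)|\ge\phi(T_2+1)\min(1,|x-y|)\ge c|x-y|/\log^2d .$$
Consequently, on every rectangle $I'\times J'$ where $\Theta$ or $\hat\Theta$ is bounded by $T_2$,
$$\|(\hat\Theta-\Theta)_{I'J'}\|_F^2\le Cd\log^5d. \tag{6.7}$$

We next exhibit a large admissible rectangle. By Markov's inequality, with probability $1-O(1/T_2)$, at most $d/T_2$ rows of each of $F$ and $G$ have norm above $T_2/(4\sqrt\omega)$. Deleting the corresponding indices leaves a rectangle on which $|\Theta_{ij}|\le T_2/2$.

Let $\Delta$ be the restriction of $\hat\Theta-\Theta$ to this rectangle. It has rank at most $4m$. Its singular value decomposition gives $|\Delta_{ij}|\le\|\Delta\|_{op}\sqrt{\alpha_i\alpha_j'}$, where the leverages $\alpha_i$ and $\alpha'_j$ each sum to at most $4m$. Delete the at most $d/T_2$ rows and $d/T_2$ columns with leverage above $4mT_2/d$. By (6.7), the remaining entries of $\Delta$ tend to zero uniformly, so $|\hat\Theta_{ij}|\le T_2$ there.

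Hence the selected rectangle has $|I|,|J|\ge d-2d/T_2$. Since $\Pi\hat\Theta_{IJ}=0$, (6.7) and Lemma 3 give (6.6).

Let $\mathcal E$ be the event that (6.6) holds for every pilot. Then $P(\mathcal E)\to1$, and $|\bigcap_{k<l}I^{kl}|\ge3d/4$ on $\mathcal E$.

**Step 2.** We couple the sign matrices. Fix $j\ne j'$ and put $\rho=A_{jj'}$. By (C1), $|\rho|\le1-\kappa$. Columns $j,j'$ of $D_B^{-1}Z$ can be written as
$$U\beta+w. \tag{6.8}$$
Here $\beta$ has $m$ independent $N(0,\Sigma_\rho)$ rows, and $w$ is an independent centred Gaussian matrix whose rows satisfy $\mathrm{cov}(w_i,w_{i'})=C_{B,ii'}\Sigma_\rho$. Since $(Z,\beta)$ is jointly Gaussian, we can realize it as $\mathrm{vec}(Z)=R^{1/2}\zeta$ and $\beta=M_1\zeta+M_2\zeta'$, with independent standard Gaussian vectors $\zeta,\zeta'$ and linear maps $M_1,M_2$.

Write the latent vector of $X_k$ as $r_kR^{1/2}\zeta_k$, where $\zeta_k\sim N(0,I_{pq})$ and $r_k=\xi_k/\|\zeta_k\|$. Introduce independent standard Gaussian vectors $\zeta_k'$, and independent chi variables $\chi_{kl}$ with $pq$ degrees of freedom. For any sequence $x_k$, write
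$$x_{[kl]}=\frac{r_kx_k-r_lx_l}{\sqrt{r_k^2+r_l^2}} .$$
Define
$$\zeta^{kl}=\chi_{kl}\frac{\zeta_{[kl]}}{\|\zeta_{[kl]}\|},\qquad\beta^{kl}=M_1\zeta^{kl}+M_2\zeta'_{[kl]},\qquad\beta_k=M_1\zeta_k+M_2\zeta_k' .$$
The pair $(\zeta^{kl},\zeta'_{[kl]})$ is standard Gaussian and independent of the pilot used for $(k,l)$. Also $\mathrm{vec}(S^{kl})=\mathrm{sign}(R^{1/2}\zeta^{kl})$. Thus (6.8) holds for $S^{kl}$ with $\beta=\beta^{kl}$. The matrices $\beta_1,\dots,\beta_n$ are independent copies of $\beta$.

With probability $1-O(1/d)$, both $\chi_{kl}$ and the singular values of the matrix $(\zeta_k,\zeta_l)$ lie within $C\sqrt{\log d}$ of $\sqrt{pq}\ge d$. Moreover,
$$\beta^{kl}-\beta_{[kl]}=\big(1-\|\zeta_{[kl]}\|/\chi_{kl}\big)M_1\zeta^{kl},$$
and the entries of $M_1\zeta^{kl}$ are Gaussian with variance at most one. So, with probability $1-O(1/d)$, for all $k<l$,
$$\|\beta^{kl}\|_F^2\le C\log d,\qquad\|\beta^{kl}-\beta_{[kl]}\|_F\le d^{-1/2}. \tag{6.9}$$

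**Step 3.** We bound the Hellinger error in (2.5). Let $\mu_i^{kl}=(\beta^{kl})^\top u_i$. Condition on the pilot for $(k,l)$ and on $\beta^{kl}$, and apply Lemma 1 with $\Lambda=K/\kappa$. The candidate set satisfies $\log|\mathcal N^{kl}\times\mathcal G|\le C\log d$.

For $Q^*$, use the grid point nearest to $\rho$ and the net point nearest to $U_{I^{kl}}\beta^{kl}$. On the events (6.6) and (6.9), formula (6.1) gives $\mathcal D(Q^*)\le C\log^6d$.

Add the resulting inequalities over $k<l$; this needs only a union bound. The likelihood differences have nonpositive sum by (2.5). Write $\hat\rho=\hat A_{jj'}$, and let $\hat\nu^{kl}$ be the maximizers. On $\mathcal E$, outside an event of probability $O(1/d)$,
$$\sum_{k<l}\sum_{i\in I^{kl}}h^2\big(P_{\mu_i^{kl},\rho},P_{\hat\nu_i^{kl},\hat\rho}\big)\le C\log^6d. \tag{6.10}$$

**Step 4.** We show that some pair is informative, whatever the radii. For any vectors $x_k$ and any positive $r_k$,
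$$\min_{k<l}\|x_{[kl]}\|^2\le\frac1{n-1}\sum_k\|x_k\|^2. \tag{6.11}$$
Indeed, put $t_k=r_k^{-2}$ and $t=\sum_kt_k$. Then
$$\sum_{k<l}(t_k+t_l)\|x_{[kl]}\|^2=\sum_{k<l}t_kt_l\|r_kx_k-r_lx_l\|^2=t\sum_k\|x_k\|^2-\Big\|\sum_kt_kr_kx_k\Big\|^2,$$
while $\sum_{k<l}(t_k+t_l)=(n-1)t$.

Put $Y_i=\omega^{-1}\sum_k\|\Sigma_\rho^{-1/2}\beta_k^\top u_i\|^2$. By (2.1), $Y_i$ is stochastically at most $\chi^2_{2n}$. Let $Y$ be the $\lceil d/2\rceil$-th smallest of $Y_1,\dots,Y_d$. Markov's inequality for the number of exceedances gives
$$P(Y>y)\le2P(\chi^2_{2n}>y)\le C(1+y)^{n-1}e^{-y/2}. \tag{6.12}$$
In particular, $Y\le C\log d$ with probability $1-O(1/d)$.

On $\mathcal E$, at least $d/4$ rows belong to every $I^{kl}$ and satisfy $Y_i\le Y$. By (6.9) and (6.11), each such row has a pair $k<l$ with
$$\tfrac12(\mu_i^{kl})^\top\Sigma_\rho^{-1}\mu_i^{kl}\le\frac{\omega Y}{2(n-1)}+1 .$$
Apply Lemma 2 to these terms of (6.10). On $\mathcal E$, outside an event of probability $O(1/d)$,
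$$(\hat\rho-\rho)^2\le\frac{C\log^8d}{d}\exp\Big\{\frac{\omega Y}{2(n-1)}\Big\}.$$

**Step 5.** We integrate. We have $(\hat\rho-\rho)^2\le4$, $\min(4,x)\le4x^\gamma$ and $\gamma\omega\le n-1$. Hence, by (6.12),
$$E\big[(\hat\rho-\rho)^2;\mathcal E\big]\le\frac Cd+\frac{C\log^8d}{d^\gamma}\,E\big[e^{Y/2};Y\le C\log d\big]\le Cd^{-\gamma}(\log d)^{n+8}.$$
Average over $(j,j')$ and use Markov's inequality. The same argument applies to $\hat B$, and (6.5) gives Theorem 2.

For Proposition 1 we may take $r_k=1$. Let $x_1,\dots,x_n\in\mathbb R^2$ have minimal distance $\delta$. The open discs of radius $\delta/2$ around them are disjoint. The average of $\|x\|^2$ over their union is $n^{-1}\sum_k\|x_k\|^2+\delta^2/8$. This is at least the average over the centred disc of the same area, which is $n\delta^2/8$. Therefore
$$\min_{k<l}\|x_{[kl]}\|^2=\frac{\delta^2}2\le\frac4{n(n-1)}\sum_k\|x_k\|^2 .$$
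Using this in place of (6.11) proves the proposition. ∎

### 6.4 Proof of Theorem 3

**Step 1.** We reduce the problem to recovering signs. By symmetry assume $p=d\le q$. Let
$$B=\kappa I+(1-\kappa)\mathbf 1\mathbf 1^\top,\qquad A_{jj'}=a_ja_{j'}\quad(j\ne j').$$
Here $a_j=\sqrt{1-\kappa}$ for $j>q/2$, and $a_j=a\sigma_j$ for $j\le q/2$. The $\sigma_j$ are independent uniform signs, and $a\to0$ is chosen below. Both factors are dense and satisfy (C1) and (C2).

Given an estimate $\tilde R$, let $\tilde A\otimes B$ be its orthogonal projection onto the matrices of this form. Put $\tilde\sigma_j=\mathrm{sign}\sum_{j'>q/2}\tilde A_{jj'}$. Since $\|B\|_F\ge(1-\kappa)p$,
$$\mathcal L(\tilde R)\ge ca^2q^{-1}\,\#\{j\le q/2:\tilde\sigma_j\ne\sigma_j\}.$$

Independent normal matrices $Z_k$ with correlation matrix $R$ can be generated with columns $a_jy_{k0}+(1-a_j^2)^{1/2}y_{kj}$, where all the $y$'s are independent $N(0,B)$. Reveal the $y_{k0}$. Observations from different columns are then independent.

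Suppose that the two conditional laws of the observations in column $j$, for $\sigma_j=\pm1$, both dominate $\pi_0$ times a common probability law. Each column can then be drawn from that law with probability $\pi_0$, in which case $\sigma_j$ is independent of the data. The number of errors therefore stochastically dominates $\mathrm{Bin}(\lfloor q/2\rfloor,\pi_0/2)$. If the supposition holds with probability tending to one and $q\pi_0\to\infty$, then
$$P\big(\mathcal L(\tilde R)\ge ca^2\pi_0\big)\to1 \tag{6.13}$$
under the prior, uniformly in $\tilde R$.

**Step 2.** We treat normal data. Let $X_k=Z_k$ and $a^2=1/(10nd)$. The Kullback–Leibler divergence between the two column laws is
$$\frac{2a^2}{1-a^2}\sum_ky_{k0}^\top B^{-1}y_{k0},$$
which is at most $1/2$ with probability tending to one. By Pinsker's inequality we may take $\pi_0=1/2$. This gives the threshold $c/d$, and proves the theorem when $\gamma=1$.

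**Step 3.** We construct a radial law and margins for which the sample is worth only $n-1$ sign matrices. In this step $n,p,q$ are fixed, and $N,M$ are auxiliary large numbers.

Let $t_1,\dots,t_n$ be independent and uniform on $[N]$. Take the latent matrices to be $e^{10Mt_k}Z_k$, which are elliptical. Independently for each entry $(i,j)$, draw $\vartheta_1,\dots,\vartheta_N$ uniformly from $[0,M]$ and $b$ uniformly from $[0,e^{20MN}]$. Let $\varphi$ be a piecewise linear increasing bijection of $\mathbb R$ with $\varphi(x)=x+\vartheta_t$ whenever $|x-10Mt|\le M$. Set
$$f_{ij}^{-1}(z)=b+\mathrm{sign}(z)\,e^{\varphi(\log|z|)},\qquad f_{ij}^{-1}(0)=b .$$
This defines a prior on the margins.

The $t_k$ are distinct except with probability at most $n^2/N$. Condition on distinct values and on the $Z_k$, and relabel so that $t_1$ is the smallest. Consider one entry, with normal values $z_1,\dots,z_n$. For large $M$, its observed values are
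$$x_k=b+z_ke^{10Mt_k+\vartheta_{t_k}} .$$
As $M\to\infty$, each of the following changes alters the law of $(x_1,x_2-x_1,\dots,x_n-x_1)$ by $o(1)$ in total variation.

1. Replace the first coordinate by $b$. The shift is negligible compared with the range of $b$.
2. For $k\ge2$, replace coordinate $k$ by $z_ke^{10Mt_k+\vartheta_{t_k}}$. This variable has a density that is monotone on its support and is $O(e^{-10Mt_k})$, while the shift is $O(e^{10Mt_1+M})$.
3. Replace $z_k$ by $\mathrm{sign}(z_k)$ for $k\ge2$. This shifts $\vartheta_{t_k}$ by the fixed amount $\log|z_k|$.

The resulting law depends on the $Z_k$ only through $\mathrm{sign}(Z_2),\dots,\mathrm{sign}(Z_n)$. Choose $N$ and then $M$ large, and use dominated convergence. For each of the finitely many $\sigma$, the data are then within total variation distance $1/d$ of a randomized function of $n-1$ independent Gaussian sign matrices. This function does not depend on $\sigma$. It therefore suffices to prove the bound when only these sign matrices are observed.

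**Step 4.** We treat the sign matrices when $\gamma<1$. Take $a=1/\log d$. With probability tending to one, all entries of the $y_{k0}$ are bounded by $3\sqrt{\log d}$. Column $j$ of $Z_k$ is then positive for both values of $\sigma_j$, provided that every entry of $y_{kj}$ exceeds $4/\sqrt{\log d}$.

Write $y_{kj}=\sqrt{1-\kappa}\,e_0\mathbf 1+\sqrt\kappa\,(e_1,\dots,e_d)^\top$ with independent standard normal $e_i$. The required event has probability at least
$$P\Big(\min_{i\ge1}e_i>-\sqrt{2\log d}\Big)\,P\Big(\sqrt{1-\kappa}\,e_0>\sqrt{2\kappa\log d}+\frac4{\sqrt{\log d}}\Big)\ge\frac{c\,d^{-1/\omega}}{\sqrt{\log d}} .$$
Both column laws therefore give mass at least $\pi_0=cd^{-\gamma}(\log d)^{-(n-1)/2}$ to the outcome that all signs, in all $n-1$ matrices, are positive. Since $\gamma<1$ and $q\ge d$, we have $q\pi_0\to\infty$. Now (6.13) gives the theorem. ∎

### 6.5 Proof of Proposition 2

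Let $\mathcal T$ be the rearrangement with $\mathcal T(A\otimes B)=\mathrm{vec}(A^\top)\mathrm{vec}(B)^\top$. Write $\mathcal T(R)/(pq)=s\,\mathbf a\mathbf b^\top$, where $\mathbf a,\mathbf b$ are the normalized vectorizations of $A,B$. Here $s\ge1/6$. Put $\Delta=\mathcal T(\hat R^\tau-R)/(pq)$, so that $E\|\Delta\|_F^2\le C/n$. Let $\mathbf e$ be the normalized vectorized indicator of the off-diagonal blocks of $A$. Then $\mathbf e^\top\mathbf a=0$.

The leading singular triple $(\hat s,\hat{\mathbf a},\hat{\mathbf b})$ of $s\mathbf a\mathbf b^\top+\Delta$ satisfies $\hat s\le1$ and $\hat s\,\mathbf e^\top\hat{\mathbf a}=\mathbf e^\top\Delta\hat{\mathbf b}$. The Eckart–Young theorem gives $\|\hat s\hat{\mathbf a}\hat{\mathbf b}^\top-s\mathbf a\mathbf b^\top\|_F\le2\|\Delta\|_F$, and hence $\min_\pm\|\hat{\mathbf b}\pm\mathbf b\|\le C\|\Delta\|_F$. Thus
$$\min_\pm\|\hat{\mathbf a}\pm\mathbf a\|\ge|\mathbf e^\top\hat{\mathbf a}|\ge|\mathbf e^\top\Delta\mathbf b|-C\|\Delta\|_F^2 . \tag{6.14}$$

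The population Kendall coefficients vanish on the off-diagonal blocks, and $|\sin x-x|\le x^2$. So $\mathbf e^\top\Delta\mathbf b$ differs by $O(1/n)$ in $L^1$ from $(\pi/2)\bar\tau$, where
$$\bar\tau=\mathbf e^\top\mathcal T(\hat T)\mathbf b/(pq).$$
This is a centred U-statistic with kernel bounded by one. Its first Hoeffding projection is
$$\frac{\bar g_1^\top B\bar g_2}{\sqrt2\,p\|B\|_F},$$
where $\bar g_1,\bar g_2\in\mathbb R^p$ are the row averages of $g(X)$ over the two column blocks. These vectors are independent and centred. All entries of their common covariance matrix $\Gamma$ are at least $(2/\pi)\arcsin(1/8)$. The projection therefore has variance
$$\frac{\mathrm{tr}(B\Gamma B\Gamma)}{2p^2\|B\|_F^2}\ge c .$$

The degenerate part of $\bar\tau$ is $O(1/n)$ in $L^2$. The Berry–Esseen theorem and (6.14) now give the first claim. For the second, $pq$ times the kernel of $\bar\tau$ is a linear functional of unit norm of the Kendall kernel, and its variance is at least $cp^2q^2$. ∎

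## References

Allen, G. I., Tibshirani, R., 2012. Inference with transposable data: modelling the effects of row and column correlations. Journal of the Royal Statistical Society B 74, 721–743.

Chen, M., Fernández-Val, I., Weidner, M., 2021. Nonlinear factor models for network and panel data. Journal of Econometrics 220, 296–324.

Chen, W.-K., Dafnis, N., Paouris, G., 2015. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. Advances in Mathematics 280, 643–689.

Davenport, M. A., Plan, Y., van den Berg, E., Wootters, M., 2014. 1-bit matrix completion. Information and Inference 3, 189–223.

Davidson, K. R., Szarek, S. J., 2001. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I. North-Holland, pp. 317–366.

Dirksen, S., Maly, J., Rauhut, H., 2022. Covariance estimation under one-bit quantization. Annals of Statistics 50, 3538–3562.

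Efron, B., 2009. Are a set of microarrays independent of each other? Annals of Applied Statistics 3, 922–942.

Franks, C., Oliveira, R., Ramachandran, A., Walter, M., 2021. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

Han, F., Liu, H., 2017. Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. Bernoulli 23, 23–57.

He, H., Cheng, G., 2026. Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

Ning, Y., Liu, H., 2013. High-dimensional semiparametric bigraphical models. Biometrika 100, 655–670.

Niu, L., Zhao, J., 2017. High dimensional semiparametric estimate of latent covariance matrix for matrix-variate. Statistica Sinica, preprint SS-2016-0364, doi:10.5705/ss.202016.0364.

Plackett, R. L., 1954. A reduction formula for normal multivariate integrals. Biometrika 41, 351–360.

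Segers, J., van den Akker, R., Werker, B. J. M., 2014. Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. Annals of Statistics 42, 1911–1940.

Tsiligkaridis, T., Hero, A. O., 2013. Covariance estimation in high dimensions via Kronecker product expansions. IEEE Transactions on Signal Processing 61, 5347–5360.

Wong, W. H., Shen, X., 1995. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Annals of Statistics 23, 339–362.

Zhou, S., 2014. Gemini: graph estimation with matrix variate normal instances. Annals of Statistics 42, 532–562.
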